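# Exact Rates and Sharp Constants for Markdown Pricing Under Parametric Demand

Claude

*Autonomous unpublished manuscript*

A seller who can only lower the price keeps paying for each experiment until the season ends. Jia, Li and Ravi showed that a demand family of dimension $d$ admits regret $\tilde O(T^{d/(d+1)})$ over $T$ rounds, and that this exponent is optimal. Their bounds leave a polylogarithmic gap, and they do not separate markdown from unconstrained pricing when $d=1$.

We show that the minimax regret for dimension $d$ and sensitivity $s$ is $\Theta(T^{2d/(2d+s)})$, with no logarithmic factor, whenever $(d,s)\ne(1,2)$. For $s=2$ we assume a Hölder second derivative. Under Gaussian noise we also identify the leading constant for a class that includes finite families. For two demand curves the constant has a closed form.

The excluded pair is a real exception. For linear demand that is known at the list price, with noise variance $\sigma^2$, the minimax regret is $(1+o(1))\,\sigma\sqrt{\tfrac12T\log\log T}$. This gives the missing separation.

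*Key words:* markdown pricing, demand learning, minimax regret, sequential testing, monotone control

## 1. Introduction

In a clearance sale, the price rarely goes back up. A seller who does not know the demand curve must therefore decide how much of an irreversible discount to spend on learning it. If the list price is already optimal, every discount is a permanent loss. If it is not, small discounts reveal this only slowly.

Jia, Li and Ravi (henceforth JLR) quantify this tension with two indices of the demand family. The *dimension* $d$ measures how hard it is to learn from nearby prices. The *sensitivity* $s\ge2$ measures how flat the revenue is at its peak. Their Theorems 4 and 5 give $\tilde O(T^{d/(d+1)})$ and $\Omega(T^{d/(d+1)})$ for $s=2$. For $s>2$ they give an upper bound whose exponent tends to $2d/(2d+s)$ as the number of phases grows. Their policy uses logarithmically wide confidence intervals, which raises our first question:

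> Q1) Are the logarithmic factors necessary?

An order bound also does not say how curvature, noise and the stakes of the decision combine, or how quickly the discount should respond to evidence. This raises our second question:

> Q2) What is the leading constant of the minimax regret, and which policy attains it?

### 1.1. Our Contributions.

Write $\rho=2d/(2d+s)$.

1. **Exact Rates.** Our Escalation Policy has regret $O(T^\rho)$ for all $(d,s)\neq(1,2)$, assuming a Hölder second derivative when $s=2$. We prove a matching lower bound for every $d$ and $s$ (Theorem 1).

2. **Sharp Constants.** For *anchored* families, which include finite families of smooth curves with unique optimal prices, the minimax regret is $(V+o(1))T^\rho$. Here $V$ is the value of a control problem for one Brownian motion (Theorem 2). We solve this problem for pairs of curves, such as the hard instances of JLR, and for some infinite families. The optimal discount is a power of the running maximum of a likelihood ratio (Theorem 3).

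3. **Separation in Dimension One.** A one-dimensional linear family has minimax regret asymptotic to $\sigma\sqrt{\tfrac12T\log\log T}$, against $O(\sqrt T)$ without the markdown constraint (Theorem 4).

The sharp constants assume Gaussian noise, and we do not determine the constant for families that are not anchored. When $s=2$, and either $d=1$ or the Hölder condition fails, our general upper bound is $O((T\log^2T)^{d/(d+1)})$. We do not prove that this last bound is tight.

Section 2 gives the model and Section 3 states the results. Sections 4, 5 and 6 contain the proofs for general, anchored and linear families.

### 1.2. Previous Work

**Dynamic Pricing:** The closest work is JLR's manuscript. Its later versions (Jia et al. 2022, 2023) also state the rate as $\tilde\Theta(T^{d/(d+1)})$, and we know of no sharper published bound. We use JLR's notions of dimension and sensitivity, their sampling at $d+1$ equally spaced prices, and their idea of two curves that nearly coincide at the list price. Without monotonicity, Broder and Rusmevichientong (2012) obtain $\Theta(\sqrt T)$, and Cheung et al. (2017) study finite families. Keskin and Zeevi (2014) and Bu et al. (2022) study linear demand with prior information at one price.

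**Bandits with Monotone Actions:** Chen (2021) and Jia et al. (2021) prove $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal rewards. Salem et al. (2021) obtain $\tilde O(\sqrt T)$ for smooth, strongly concave rewards. They too adapt the spacing of sample points to the distance from the optimum.

**Sequential Testing and Control:** We borrow several classical ideas. Theorem 2 is a diffusion limit, in the spirit of Kuang and Wager (2024). Theorem 3 combines Wald's (1947) sample-size inequality with the decomposition of a monotone control into stopping times. That decomposition and running-maximum solutions are familiar from irreversible investment (Baldursson and Karatzas 1997, Riedel and Su 2011). The iterated logarithm in Theorem 4 has the same origin as in Farrell (1964) and Robbins (1970). Its lower bound averages truncated likelihood ratios, as in Dümbgen and Spokoiny (2001).

## 2. Model and Assumptions

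In round $t$ the seller posts the price $1-u_t$. We call $1$ the *list price* and $u_t\in[0,\bar u]$ the *discount*, where $0<\bar u\le1$. A markdown policy satisfies $u_1\le\dots\le u_T$. It knows $T$ and may randomize.

The demand $Y_t$ has mean $D_\theta(u_t)$, where $D_\theta$ is an unknown member of a known family $\mathcal F=\{D_\theta:\theta\in\Theta\}$. Define the revenue and the loss by
$$R_\theta(u)=(1-u)D_\theta(u),\qquad \ell_\theta(u)=\max R_\theta-R_\theta(u).$$
Let $z=z_\theta$ be the smallest optimal discount. A round *overshoots* if $u_t>z$ and *undershoots* if $u_t<z$. An undershooting round loses at most $L_\theta=\max_{u\le z}\ell_\theta(u)$.

**Definition 1 (Minimax Regret).** $\mathrm{Reg}^*(\mathcal F)=\inf_\pi\sup_\theta\mathbb E_\theta\sum_{t\le T}\ell_\theta(u_t)$, where $\pi$ ranges over markdown policies.

Constants $c,C>0$ depend only on the family and the noise level, and may change from line to line. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Throughout,
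$$h=T^{-1/(2d+s)},\qquad\text{so that}\qquad Th^s=h^{-2d}=T^\rho .$$

### 2.1. Assumptions

Fix an integer $d\ge1$ and a real $s\ge2$. The following hold for every $d$-dimensional, $s$-sensitive family in the sense of JLR.

**Assumption 1: Regularity.** The set $\Theta$ is a compact subset of a Euclidean space, $D_\theta(u)$ is jointly continuous, and $\theta\mapsto z_\theta$ is Lipschitz.

**Assumption 2: Noise.** Given the past, the law of $Y_t$ depends only on $\theta$ and $u_t$, and is uniformly subgaussian.

**Assumption 3: Dimension.** Whenever $0\le u<u+dw\le\bar u$,
$$\|\theta-\theta'\|\le Cw^{-d}\max_{0\le k\le d}|D_\theta(u+kw)-D_{\theta'}(u+kw)|.$$

**Assumption 4: Sensitivity.** $\ell_\theta(u)\le C|u-z_\theta|^s$.

JLR state Assumption 3 for small differences in demand. For large differences it is automatic, because $\Theta$ is bounded.

We call $\mathcal F$ *smooth* if $R_\theta''$ is bounded and $\alpha$-Hölder in $u$, uniformly in $\theta$, for some $\alpha\in(0,1]$. Polynomial, exponential and logit families are smooth.

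### 2.2. Anchored Families

In an anchored family, the behavior of demand at the list price below order $d$ is one of finitely many known possibilities.

**Definition 2 (Anchored Family).** The family $\mathcal F$ is *anchored* if the following hold.

1. $\Theta$ is partitioned into finitely many closed *classes*. Each class $\mathcal C$ contains a reference curve $D_{\mathcal C}$ such that $(D_\theta(u)-D_{\mathcal C}(u))/u^d$ tends to a finite limit $b_\theta$ as $u\downarrow0$, uniformly over $\theta\in\mathcal C$. Distinct reference curves differ by at least $cu^{d-1}$ for all small $u>0$.
2. Every curve has a unique optimal price. If $z_{\theta_0}=0$, then $\ell_\theta(z_\theta+w)/w^s$ tends to a limit $\kappa_{\theta_0}$ as $\theta\to\theta_0$ and $w\downarrow0$.

Set $\kappa_\theta=0$ when $z_\theta>0$, and let $\Gamma_\theta=\ell_\theta(0)$. Thus $\kappa_\theta$ measures the cost of a needless discount, and $\Gamma_\theta$ is the cost per round of staying at the list price.

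Under Assumptions 1–4, every finite family of $C^\infty$ curves with unique optimal prices is anchored: group the curves by their Taylor polynomials of degree $d-1$ at $0$. An infinite example with $d=s=2$ is
$$D_\theta(u)=1+u+\theta u^2,\qquad\theta\in[0,2],\quad\bar u=\tfrac12. \tag{1}$$
Here $b_\theta=\theta$. For $\theta\le1$ we have $z_\theta=0$ and $\kappa_\theta=1-\theta$. For $\theta>1$ we have $z_\theta=\frac{2(\theta-1)}{3\theta}$ and $\Gamma_\theta=\frac{4(\theta-1)^3}{27\theta^2}$.

## 3. Policies and Results

### 3.1. General Families

Our basic operation is $\mathrm{Probe}(w,n)$. From the current discount $u$, it posts each of $u,u+w,\dots,u+dw$ for $\lceil n\rceil$ rounds. It finds a parameter $\hat\theta\in\Theta$ that best fits the $d+1$ sample means in maximum norm, and returns $\hat z=z_{\hat\theta}$. If $u+dw>\bar u$, the policy instead *aborts* and posts $\bar u$ forever.

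Phase $j$ of the policy asks whether $z$ exceeds a threshold $\Delta_j$. It starts with a cheap test that has constant error probability. After each positive answer, it repeats the test with twice the spacing and half the duration. False alarms therefore use little discount, and true alarms are confirmed quickly. The constant $A\ge1$ is fixed in Section 4.

**Algorithm 1: Escalation Policy.**

*Input:* a starting discount $u_0$, a threshold $\Delta_0\in(0,1]$, and reals $n_j\ge1$ with $2\le n_{j+1}/n_j\le4^s$.

For phases $j=0,1,\dots$, set $\Delta_j=2^{-j}\Delta_0$ and $h_j=(n_j\Delta_j^2)^{-1/(2d)}$. Within phase $j$, for levels $i=0,1,\dots$:

1. Set $w=A2^ih_j$.
2. *(Final probe.)* If $w\ge\Delta_j/(32d)$, let $\hat z=\mathrm{Probe}(w,n_j)$. Commit forever to the larger of $\hat z$ and the current discount.
3. *(Test.)* Otherwise let $\hat z=\mathrm{Probe}(w,2^{-i}n_j)$. If $\hat z<\Delta_j$, go to phase $j+1$.

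**Theorem 1 (Exact Rates).** *Let $\mathcal F$ satisfy Assumptions 1–4.*

*(a) If $s>2$, or if $d\ge2$ and $\mathcal F$ is smooth, then $\mathrm{Reg}^*(\mathcal F)=O(T^\rho)$.*

*(b) If $s=2$, then $\mathrm{Reg}^*(\mathcal F)=O((T\log^2T)^{d/(d+1)})$.*

*(c) For all $d\ge1$ and $s\ge2$, some smooth, $s$-sensitive family of dimension exactly $d$, with Gaussian noise, has minimax regret $\Omega(T^\rho)$.*

### 3.2. Anchored Families

In Theorems 2–4 the noise is $N(0,\sigma^2)$ with $\sigma>0$.

Fix a class $\mathcal C$. Under $\theta\in\mathcal C$, let $Z_r=(b_\theta/\sigma)r+W_r$, where $W$ is a standard Brownian motion. A *strategy* is a positive, nondecreasing, right-continuous process $U$, adapted to $Z$ and an independent random seed. With the convention $0\cdot\infty=0$, define
$$V(\mathcal C)=\inf_U\sup_{\theta\in\mathcal C}\mathbb E_\theta\Big[\kappa_\theta U_\infty^s+\Gamma_\theta\int_0^\infty U_r^{-2d}\,dr\Big],\qquad V=\max_{\mathcal C}V(\mathcal C).$$
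Here $r$ measures information, $hU_r$ is the discount, and the integral counts rounds in units of $T^\rho$.

**Theorem 2 (Leading Constant).** *Let $\mathcal F$ be anchored. Suppose that it is finite or satisfies the hypothesis of Theorem 1(a). Then $V<\infty$ and*
$$\lim_{T\to\infty}\mathrm{Reg}^*(\mathcal F)/T^\rho=V.$$

**Theorem 3 (Closed Form).** *Suppose $\theta_0,\theta_1\in\mathcal C$ have $\kappa=\kappa_{\theta_0}>0$ and $\Gamma=\Gamma_{\theta_1}>0$. Let $J=(b_{\theta_1}-b_{\theta_0})^2/(2\sigma^2)$. Then*
$$V(\mathcal C)\ \ge\ \Big(1+\frac s{2d}\Big)\,\kappa^{\rho}\,\Big(\frac\Gamma J\Big)^{1-\rho}. \tag{2}$$
*Equality holds if $\mathcal C=\{\theta_0,\theta_1\}$. More generally, let $x_\theta=(b_\theta-b_{\theta_0})/(b_{\theta_1}-b_{\theta_0})$. Equality holds if every $\theta\in\mathcal C$ satisfies*

- *$x_\theta\le0$ and $\kappa_\theta\le\kappa$, when $z_\theta=0$;*
- *$\Gamma_\theta\le(2x_\theta-1)\Gamma$, when $z_\theta>0$.*

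*In that case an optimal strategy is*
$$U_r=\Big(\frac{\Gamma}{J\kappa}\,\max_{r'\le r}e^{\Lambda_{r'}}\Big)^{1/(2d+s)},$$
*where $\Lambda$ is the log-likelihood ratio of $\theta_1$ against $\theta_0$.*

For example, restrict the family (1) to $\theta\in\{0\}\cup[\frac32,2]$. The equality conditions hold with $\theta_0=0$ and $\theta_1=2$, so its minimax regret is $(1+o(1))(\sigma T/4)^{2/3}$.

Enlarging a family cannot reduce its minimax regret. Hence (2) gives an explicit lower bound for every family that contains such a pair, whether or not the whole family is anchored.

### 3.3. Linear Families

Let $\mathcal F_{\rm lin}=\{D_\theta(u)=a+\theta u:\theta\in[a,a']\}$, where $0<a<a'$ and $\bar u=\frac12$. Demand at the list price is known, and the list price is optimal when $\theta=a$. This family has $(d,s)=(1,2)$.

**Theorem 4 (Separation in Dimension One).** *For all $0<a<a'$,*
$$\mathrm{Reg}^*(\mathcal F_{\rm lin})=(1+o(1))\,\sigma\sqrt{\tfrac12\,T\log\log T}.$$

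An unconstrained seller can post $u=\frac12$ for $\lceil\sqrt T\rceil$ rounds and then move to the estimated optimum, for regret $O(\sqrt T)$. So markdown pricing is strictly harder in dimension one.

| Setting | JLR | This paper |
|---|---|---|
| $d\ge2$, $s=2$, smooth | $\tilde\Theta(T^{d/(d+1)})$ | $\Theta(T^{d/(d+1)})$ |
| $d\ge1$, $s>2$ | upper bound with logarithms | $\Theta(T^{2d/(2d+s)})$ |
| Anchored, as in Theorem 2 | no constant | $(V+o(1))T^\rho$ |
| $\mathcal F_{\rm lin}$ | $\tilde O(\sqrt T)$ | $(1+o(1))\sigma\sqrt{\frac12T\log\log T}$ |

**Table 1. Minimax regret of markdown pricing.**

### 3.4. A Key Tool For Sharp Constants

In the *ideal model* of a class $\mathcal C$, the mean demand is exactly $D_{\mathcal C}(u)+b_\theta u^d$.

**Lemma 1 (Brownian Embedding).**

*(a) In the ideal model, a round at discount $u$ is equivalent to observing $Z$ for $u^{2d}$ more units of time. Each can be simulated from the other without knowing $\theta$.*

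*(b) Fix $M$. Stop a policy after at most $\lceil MT^\rho\rceil$ rounds, all with discounts at most $Mh$. Its real and ideal histories are $o(1)$ apart in total variation, uniformly over policies and $\theta\in\mathcal C$. Its ideal histories under $\theta,\theta'\in\mathcal C$ are $O(|b_\theta-b_{\theta'}|)$ apart.*

*Proof.* (a) For $u>0$, the variable $u^d(Y-D_{\mathcal C}(u))/\sigma$ has law $N(b_\theta u^{2d}/\sigma,u^{2d})$. This is the law of the increment of $Z$. Given the increment, the path is a Brownian bridge whose law does not involve $\theta$. The strong Markov property lets us concatenate rounds. A round with $u=0$ is simulated from the seed.

(b) By the chain rule, the KL divergence between the real and ideal histories is $O(T^\rho)\cdot o(h^{2d})=o(1)$. Between the two ideal histories it is $O((b_\theta-b_{\theta'})^2)$. Apply Pinsker's inequality. □

## 4. General Families

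### 4.1. Upper Bound

In a probe, $\hat\theta$ fits the sample means at least as well as $\theta$ does. At the sampled discounts, the two curves therefore differ by at most twice the largest sampling error. Assumptions 1–3 then give, conditionally on the past and for every $k\ge1$,
$$\|\hat z-z\|_k\le C_k\,w^{-d}n^{-1/2}. \tag{3}$$

For the analysis, let Algorithm 1 run beyond round $T$. The *search* consists of all rounds before it commits or aborts. Call phase $j$ *forced* if its level $0$ is already the final probe. This holds whenever $h_j\ge\Delta_j$. Define
$$m=\min\{j:\Delta_j\le z/2\text{ or phase $j$ is forced}\},\qquad S=\sum_{j\le m}h_j .$$
We allow $m=\infty$ when $z=0$. If $z>0$, then $m<\infty$ and $\Delta_m\ge\min\{\Delta_0,z/4\}$. Let $\hat z_*$ be the output of the final probe, with $\hat z_*=z$ if there is no such output.

**Proposition 1.** *If $A$ is a large enough constant, the following hold.*

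*(a) The expected length of the search is at most $Cn_m$.*

*(b) There is a random variable $X\ge0$ with $\|X\|_{2s}\le CS$ such that every posted discount is at most $\max\{u_0+z/2+X,\ \hat z_*\}$. After the search, every discount is at least $\hat z_*$.*

*(c) $\|\hat z_*-z\|_{2s}\le CS$. Given that the final probe is made in phase $j$, its error has $L^k$ norm at most $C_kh_j\min\{1,h_j/\Delta_j\}^{d-1}$.*

*Proof.* Let $\gamma=2^{-2s-2}$. Since $h_j^{-d}n_j^{-1/2}=\Delta_j$, inequality (3) bounds the $L^k$ error of the test at level $i$ by $C_kA^{-d}2^{-i/2}\Delta_j$. Take $k=4s+4$ and apply Markov's inequality. For large $A$,
$$\mathbb P\big(|\hat z-z|\ge\Delta_j/2\mid\text{past}\big)\le\gamma^{i+1}. \tag{4}$$
A forced phase ends the search. A phase with $\Delta_j\le z/2$ leads to the next phase only if some test errs as in (4). Hence
$$\mathbb P(\text{phase }m+l\text{ is reached})\le(2\gamma)^l. \tag{5}$$

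(a) Every test has $2^i<\Delta_j/h_j\le n_j$, so phase $j$ lasts at most $6(d+1)n_j$ rounds. We have $\sum_{j\le m}n_j\le2n_m$ and $n_{m+l}\le4^{sl}n_m$. Now use (5) and $2\gamma\cdot4^s=\frac12$.

(c) The final probe has spacing at least $\max\{h_j,\Delta_j/(32d)\}$, so (3) gives the conditional bound. Let $h_*$ be the value of $h_j$ in the phase where a final probe is attempted, and $0$ if there is none. Since $h_{j+1}\le2h_j$, inequality (5) gives
$$\mathbb E h_*^{2s}\le S^{2s}\sum_{l\ge0}(2\gamma)^l4^{sl}=2S^{2s}.$$
The unconditional bound follows.

(b) A probe advances the discount by $dw$. We charge an aborted probe this full amount. A phase thus advances the discount by at most $2d$ times its last spacing. There are three kinds of phase.

- A forced phase advances it by at most $dAh_*$, and at most one such phase occurs.
- An unforced phase with $\Delta_j\le2z$ has last spacing below $\Delta_j/(16d)$. Together, these phases advance it by at most $\sum_{\Delta_j\le2z}\Delta_j/8\le z/2$.
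- An unforced phase with $\Delta_j>2z$ can be reached only if $j<m$. Each positive test in it is an error as in (4), so level $i$ is reached with probability at most $\gamma^i$. Its advance has $L^{2s}$ norm at most $2dAh_j(\sum_i4^{si}\gamma^i)^{1/(2s)}\le Ch_j$.

Let $X$ be the total advance in phases of the first and third kinds. Minkowski's inequality gives $\|X\|_{2s}\le CS$. The last claim follows from the commit and abort rules. □

Separating undershooting from overshooting rounds, and using Assumption 4, we bound the regret of Algorithm 1 by
$$CL_\theta n_m+CT(u_0+S)^s. \tag{6}$$
The first term is absent when $z=0$.

**Proof of Theorem 1(a) for $s>2$.** Take $u_0=0$, $\Delta_0=1$ and $n_j=h^{-2d}\Delta_j^{-s}$. Then $h_j=h\Delta_j^{(s-2)/(2d)}$, so $S\le Ch$. Also $L_\theta\le Cz^s$ and $\Delta_m\ge z/4$. Both terms of (6) are $O(T^\rho)$. □

**Proof of Theorem 1(b).** Take $u_0=0$, $\Delta_0=1$ and $n_j=g^{-2d}\Delta_j^{-2}$, where $g=(T\log^2T)^{-1/(2d+2)}$. Then $h_j=g$, and a phase is forced once $\Delta_j\le g$. So $S\le Cg\log T$, and (6) is $O(g^{-2d}+Tg^2\log^2T)$, as required. □

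In the remaining case, we exploit the fact that the slope at the list price is much cheaper to learn than $\theta$.

**Lemma 2.** *Let $\mathcal F$ be smooth and let $\eta=|R_\theta'(0)|$. Then $\eta\le Cz$ and $L_\theta\le\eta z+Cz^{2+\alpha}$.*

*Proof.* Assumption 4 gives $R_\theta'(z)=0$, so $\eta\le Cz$. If $z>0$, then $|R_\theta''|=\eta/z$ at some point of $[0,z]$. Hence $|R_\theta''|\le\eta/z+Cz^\alpha$ throughout $[0,z]$. Apply Taylor's theorem at $z$. □

**Proof of Theorem 1(a) for $s=2$ and $d\ge2$.** First post the discounts $0$ and $h$ for $\lceil h^{-2d}\rceil$ rounds each, at cost $O(T^\rho)$. Let $\hat\eta$ be the absolute difference quotient of the two average revenues, clipped at $\sup_\theta|R'_\theta(0)|$. Then $\|\hat\eta-\eta\|_2\le C(h+h^{d-1})\le Ch$.

Put $Q=\hat\eta+h$ and $K=1+|\hat\eta-\eta|/h$. Then
$$\mathbb EK^2\le C,\qquad \eta\le KQ,\qquad h\le Q\le CK\max\{z,h\}.$$
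Run Algorithm 1 with $u_0=h$, $\Delta_0=1$ and
$$n_j=\frac{h^{-2d}}{Q\Delta_j+\Delta_j^{2+\alpha}},\qquad\text{so that}\qquad h_j=h\,(Q/\Delta_j+\Delta_j^\alpha)^{1/(2d)}.$$
This input is admissible for large $T$.

Any phase with $\Delta_j\le h$ is forced, so $\Delta_m\ge\max\{z,h\}/4$. Summing two geometric series gives $S\le Ch(1+(Q/\Delta_m)^{1/(2d)})\le CKh$. Lemma 2 gives $L_\theta n_m\le CKh^{-2d}$. Conditionally on the initial sample, (6) is therefore at most $CK^2T^\rho$. Take expectations. □

### 4.2. Lower Bound

We deduce Theorem 1(c) from Theorems 2 and 3, whose proofs do not use it.

Let $\bar u=\frac12$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to $0$ near $u=0$ and to $1$ near $u=\frac12$. Define
$$f_0=-u^s,\qquad f_1=(1-\chi)(u^d-u^s)+\chi\cdot\big(1-(\tfrac12-u)^s\big),\qquad D_i=\frac{1+af_i}{1-u}.$$
For small $a>0$, both demands decrease in the price. The revenues $1+af_i$ are smooth and $s$-sensitive, with unique optima $z_0=0$ and $z_1=\frac12$.

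We have $f_1-f_0\ge u^d$, with equality near $0$. So Assumption 3 holds for $d$ and for no smaller integer. The pair forms one anchored class, with $\kappa_0=\Gamma_1=b_1-b_0=a$. By Theorems 2 and 3, $\mathrm{Reg}^*/T^\rho$ has a positive limit. □

## 5. Anchored Families

We first record two consequences of the hypotheses of Theorem 2. The first is that, for some $p\in(2,2s]$,
$$\Gamma_\theta\le L_\theta\le Cz_\theta^p. \tag{7}$$
This is clear if $\mathcal F$ is finite or $s>2$. Otherwise $d\ge2$, so $\eta$ is constant on each class. If $\eta=0$ on a class, use Lemma 2. If $\eta>0$, then $z\ge\eta/C$ on that class and (7) is trivial. Fix $q\in(2,p)$.

Second, $b_\theta$ is continuous on each class, being a uniform limit of continuous functions. Taking $u=0$ and $w\downarrow0$ in Assumption 3 shows that, within a class,
$$|z_\theta-z_{\theta'}|\le C|b_\theta-b_{\theta'}|. \tag{8}$$

Fix $\varepsilon\in(0,1)$ and $M\ge1$. In this section, constants $C$ do not depend on $\varepsilon$ or $M$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\varepsilon,M$ fixed, and are uniform in $\theta$.

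Both halves of the proof use a *truncated run* of a policy. It stops at the first of two events:

- The policy is about to post a discount above $Mh$. We then set $\bar U=M$.
- The policy has completed $\lceil MT^\rho\rceil$ rounds. We then let $h\bar U$ be its last discount.

Let $\nu$ be the number of completed rounds, and define
$$\mathrm{cost}_\theta=\mathbb E_\theta\big[\kappa_\theta\bar U^s+\Gamma_\theta\,\nu/T^\rho\big].$$
The integrand is bounded for fixed $M$. By Lemma 1(b), the real and ideal costs differ by $o(1)$.

If $\mathrm{cost}_\theta\le C$ and $z_\theta>0$, Markov's inequality gives $\mathbb P_\theta(\bar U<M)\le C/(M\Gamma_\theta)$. Therefore
$$z_\theta^{p-q}\,\mathbb E_\theta(1+\bar U)^{-2d}\le C\omega(M),\qquad\omega(M):=M^{-2d}+\sup_{z_\theta>0}z_\theta^{p-q}\min\Big\{1,\frac1{M\Gamma_\theta}\Big\}. \tag{9}$$
For each $z_0>0$, $\Gamma_\theta$ is continuous and positive on the compact set $\{z_\theta\ge z_0\}$. Hence $\omega(M)\to0$ as $M\to\infty$.

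### 5.1. Upper Bound

The policy imitates a near-optimal strategy during a truncated run. It then hands over to the following procedure.

**Lemma 3 (Finishing a Run).** *Let $u_0\le Mh$ and $\varepsilon h\le g\le(M+1)h$. There is a markdown procedure starting from $u_0$ with the following properties.*

*(a) Its expected loss in undershooting rounds is at most $Cz^{p-q}g^{-2d}+o(T^\rho)$.*

*(b) Its discounts are at most $\max\{u_0+z/2+X,\ z\}+X'$, where $X,X'\ge0$, $\|X\|_{2s}\le Cg$ and $\|X'\|_{2s}=o(h)$.*

*These bounds are uniform in $u_0$ and $g$.*

*Proof.* Run Algorithm 1 with $\Delta_0=1$ and $n_j=g^{-2d}\Delta_j^{-q}$. Then $h_j=g\Delta_j^{(q-2)/(2d)}$ and $S\le Cg$. By Proposition 1(a) and (7), undershooting during the search costs at most $Cz^{p-q}g^{-2d}$.

By Proposition 1(c), the error $e=|\hat z_*-z|$ is $O(h)$ in every $L^k$. If $\|e\|_{2s}=o(h)$, the lemma follows with $X'=e$. This covers two cases.

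- If $\mathcal F$ is finite, nonzero errors are bounded away from $0$, so $e\le Ce^2$.
- If $d\ge2$, the bound in Proposition 1(c) is at most $Ch_j=o(h)$ when $\Delta_j\le\sqrt h$. Otherwise it is at most $Ch_j^2/\Delta_j=o(h)$.

In the remaining case, $s>2$. Instead of committing, raise the discount to $\hat z_*-h\log T$ if that exceeds the current one. Run $\mathrm{Probe}(h/\log T,\ T/\log^{s+1}T)$, and commit using its output $\hat z'$. Then (b) holds with
$$X'=(e-h\log T)_++dh/\log T+|\hat z'-z|,$$
where the last term is $0$ if there is no output.

The first term is at most $e^2/(h\log T)$. By (3), the last has $L^{2s}$ norm $h^{s/2}(\log T)^{O(1)}=o(h)$. So $\|X'\|_{2s}=o(h)$. During the extra probe the undershoot is at most $h\log T+e$, which costs $O(T^\rho/\log T)$ in expectation. Afterwards it is at most $|\hat z'-z|$, which costs $o(T^\rho)$. □

**The policy.** By Lemma 4 below, $V<\infty$. For each class, choose a strategy of value at most $V+\varepsilon$ and replace it by $\max\{U,\varepsilon\}$. Its value is then at most $V+C\varepsilon$.

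1. Post $\varepsilon h$ for $\lceil\varepsilon T^\rho\rceil$ rounds. Select the class whose reference curve is closest to the sample mean.
2. Make a truncated run of that class's strategy. With the clock at $r$, initially $0$, post $hU_r$. Convert the observation into the next segment of $Z$ by Lemma 1(a), and advance the clock.
3. Apply Lemma 3 with $u_0=h\bar U$ and $g=\varepsilon h(1+\bar U)$.

In Step 1, the sample mean is within $O(h^d)$ of the correct reference curve in $L^2$. The other reference curves are at least $c(\varepsilon h)^{d-1}$ away. So the class is correct with probability $1-o(1)$.

Consider Step 2 in the ideal model of the correct class. Clearly $\bar U\le U_\infty$. A round during which $U$ grows by a factor of at most $1+\varepsilon$ contributes at least $(1+\varepsilon)^{-2d}T^{-\rho}$ to $\int U^{-2d}dr$. There are at most $1+\log_{1+\varepsilon}(M/\varepsilon)$ other rounds. Returning to the real model, we obtain
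$$\mathrm{cost}_\theta\le V+C\varepsilon+o(1). \tag{10}$$

Every overshoot of the policy is at most $w_*=u_0+X+X'$, and $\|w_*\|_{2s}=O(h)$. Consequently,
$$T\,\mathbb E\big[w_*^s\,\mathbf 1\{w_*>\sqrt h/2\}\big]=O(Th^{3s/2})=o(T^\rho). \tag{11}$$

**Case $z_\theta\ge\sqrt h$.** By Lemma 3(b), the overshoot is at most $X'$ unless $w_*>\sqrt h/2$. By (11), overshooting costs $o(T^\rho)$.

In Steps 1 and 2, the loss per round is $\Gamma_\theta+o(1)$. By (10), these steps cost at most $(V+C\varepsilon+o(1))T^\rho$. By Lemma 3(a) and (9), undershooting in Step 3 costs at most $(C\varepsilon^{-2d}\omega(M)+o(1))T^\rho$.

**Case $z_\theta<\sqrt h$.** By (7) and Lemma 3(a), all undershooting costs $o(T^\rho)$.

By compactness, $\theta$ is within $o(1)$ of some $\theta_0$ with $z_{\theta_0}=0$. For large $T$ they lie in the same class. Lemma 1(b) and (10) give $\kappa_{\theta_0}\mathbb E_\theta\bar U^s\le V+C\varepsilon+o(1)$.

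Definition 2 and compactness give $\ell_\theta(z+w)\le(\kappa_{\theta_0}+o(1))w^s$ for $0\le w\le\sqrt h$. By (11), overshooting therefore costs at most $T\kappa_{\theta_0}\mathbb Ew_*^s+o(T^\rho)$. Minkowski's inequality gives
$$\|w_*\|_s\le h\big((1+C\varepsilon)\|\bar U\|_s+C\varepsilon+o(1)\big).$$
So this cost is at most $(V+C\varepsilon+o(1))T^\rho$.

Combining the cases,
$$\limsup_{T\to\infty}\mathrm{Reg}^*/T^\rho\le V+C\varepsilon+C\varepsilon^{-2d}\omega(M).$$
Let $M\to\infty$ and then $\varepsilon\to0$. □

### 5.2. Lower Bound

We now turn a policy into a strategy. A class on which $z>0$ throughout has value $0$, as the strategies $U_r=Me^r$ show. So fix a class $\mathcal C$ for which $\mathcal C_0=\{\theta\in\mathcal C:z_\theta=0\}$ is nonempty.

**Lemma 4 (Finishing a Strategy).** *There is a strategy $F$ such that $\mathbb E_\theta F_\infty^s\le C$ for $\theta\in\mathcal C_0$, and $\Gamma_\theta\mathbb E_\theta\int_0^\infty F_r^{-2d}dr\le Cz_\theta^{p-q}$ for $\theta\in\mathcal C\setminus\mathcal C_0$. In particular, $V<\infty$.*

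*Proof.* Define
$$G_r=\sup_{t\le r}\ \min_{\theta_0\in\mathcal C_0}\frac{|Z_t-b_{\theta_0}t/\sigma|}{(1+t)^{1-1/q}},\qquad F_r=(1+G_r)^q,\qquad\Xi=\sup_{t\ge0}\frac{|W_t|}{(1+t)^{1-1/q}} .$$
Since $1-1/q>\frac12$, summing Brownian maxima over dyadic intervals shows that all moments of $\Xi$ are finite. For $\theta\in\mathcal C_0$ we have $G_\infty\le\Xi$, which proves the first claim.

For any other $\theta$, inequality (8) gives $G_r+\Xi\ge cz\,r^{1/q}$ when $r\ge1$. Hence $(1+\Xi)(1+G_r)\ge c(1+zr^{1/q})$ for all $r\ge0$. It follows that
$$F_r\ge c\,\frac{1+z^qr}{(1+\Xi)^q},\qquad\text{and so}\qquad\int_0^\infty F_r^{-2d}dr\le C(1+\Xi)^{2dq}z^{-q}.$$
Now apply (7). □

Suppose that, for infinitely many $T$, some policy has worst-case regret at most $V'T^\rho$. We show that $V(\mathcal C)\le V'$. Constants may now depend on $V'$. Consider a truncated run of the policy.

If $\theta\in\mathcal C_0$, all of the last $T-\nu=(1-o(1))T$ discounts are at least $h\bar U$. Definition 2, including uniqueness of the optimum, and compactness give
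$$\min_{u\ge w}\ell_\theta(u)\ge(\kappa_\theta-o(1))w^s\qquad\text{for }0\le w\le Mh.$$
If $\theta\notin\mathcal C_0$, each of the first $\nu$ rounds loses at least $\Gamma_\theta-o(1)$. In both cases, $\mathrm{cost}_\theta\le V'+o(1)$.

Fix one such $T$, large enough that every ideal cost is at most $V'+\varepsilon$. Embed the ideal run in $Z$, setting $U=u_t/h$ on the segment of round $t$. The run ends at a bounded stopping time $\zeta$. Before $\zeta$ we have $U\le\bar U$, and $\int_0^\zeta U^{-2d}dr\le\nu/T^\rho$. Extend $U$ by
$$U_{\zeta+r}=\bar U+\varepsilon(1+\bar U)F_r,$$
where $F$ is computed from $Z_{\zeta+r}-Z_\zeta$. By the strong Markov property, $F$ is independent of $\bar U$.

For $\theta\in\mathcal C_0$, we have $\|U_\infty\|_s\le(1+C\varepsilon)\|\bar U\|_s+C\varepsilon$. Hence $\kappa_\theta\mathbb E_\theta U_\infty^s\le V'+C\varepsilon$. For any other $\theta$, Lemma 4 and (9) give
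$$\Gamma_\theta\,\mathbb E_\theta\int_0^\infty U_r^{-2d}dr\le V'+\varepsilon+C\varepsilon^{-2d}\omega(M).$$
Let $M\to\infty$ and then $\varepsilon\to0$. We obtain $V(\mathcal C)\le V'$, which completes the proof of Theorem 2. □

### 5.3. The Closed Form

We prove Theorem 3. Note that $J>0$ by (8).

**Lower bound.** Let $U$ be a strategy of finite value, and write $\mathbb E_i$ for $\mathbb E_{\theta_i}$. For $v>0$, define
$$\tau_v=\inf\{r:U_r>v\},\qquad\pi(v)=\mathbb P_0(\tau_v<\infty)=\mathbb P_0(U_\infty>v).$$
If $\mathbb E_1\tau_v<\infty$, then a change of measure, Jensen's inequality and Wald's identity give
$$\pi(v)=\mathbb E_1e^{-\Lambda_{\tau_v}}\ge e^{-J\,\mathbb E_1\tau_v}.$$
So in all cases $J\,\mathbb E_1\tau_v\ge\log(1/\pi(v))$.

Let $f(y)=\inf\{v>0:\pi(v)\le e^{-y}\}$. Then $f(y)\le v$ if and only if $y\le\log(1/\pi(v))$. Fubini's theorem gives
$$\mathbb E_0U_\infty^s=\int_0^\infty e^{-y}f(y)^s\,dy$$
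and
$$\mathbb E_1\int_0^\infty U_r^{-2d}dr=\int_0^\infty 2d\,v^{-2d-1}\,\mathbb E_1\tau_v\,dv\ \ge\ \frac1J\int_0^\infty f(y)^{-2d}\,dy .$$
Both integrals in $y$ are finite, so $0<f<\infty$ almost everywhere. Since $s\rho=2d(1-\rho)$, Hölder's inequality yields
$$\Big(\int_0^\infty e^{-y}f^s\,dy\Big)^{\rho}\Big(\int_0^\infty f^{-2d}\,dy\Big)^{1-\rho}\ge\int_0^\infty e^{-\rho y}\,dy=\frac1\rho .$$
The larger of the costs under $\theta_0$ and $\theta_1$ is at least their geometric mean with weights $\rho$ and $1-\rho$. Since $1/\rho=1+s/(2d)$, this proves (2).

**Attainment.** Take the stated strategy, and put $v=(\Gamma/(J\kappa))^{1/(2d+s)}$. Under $\theta$, the process $\Lambda$ is a Brownian motion with drift $J(2x_\theta-1)$ and variance rate $2J$.

If $z_\theta=0$, then $\sup_r\Lambda_r$ is exponential with rate $1-2x_\theta\ge1$. Hence
$$\kappa_\theta\mathbb E_\theta U_\infty^s=\kappa_\theta v^s\,\mathbb E_\theta e^{(1-\rho)\sup\Lambda}\le\kappa v^s/\rho .$$
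If $z_\theta>0$, the drift is positive, and $\Lambda$ reaches level $y$ in expected time $y/(J(2x_\theta-1))$. Hence
$$\Gamma_\theta\mathbb E_\theta\int_0^\infty U_r^{-2d}dr=\Gamma_\theta v^{-2d}\int_0^\infty\frac{\rho e^{-\rho y}\,y}{J(2x_\theta-1)}\,dy\le\frac{\Gamma v^{-2d}}{\rho J}.$$
Both bounds equal the right side of (2). □

## 6. Linear Families

Let $\lambda=\log\log T$, $B=\sqrt{T\lambda}$ and $\delta=(\theta-a)/\sigma$. We must show that the minimax regret is $(1+o(1))\sigma B/\sqrt2$. For $\mathcal F_{\rm lin}$,
$$\ell_\theta(u)=\theta(u-z)^2,\qquad z=\frac{\sigma\delta}{2\theta},\qquad L_\theta=\frac{\sigma^2\delta^2}{4\theta}.$$

### 6.1. Upper Bound

Let $t_0=\lceil T/\lambda^3\rceil$. For $\beta>1$, the operation $\mathrm{Watch}(w,\beta)$ posts the discount $w$ for at most $t_0$ rounds. It stops and raises an *alarm* at the first $n$ for which its observations satisfy
$$\sum_{t\le n}(Y_t-a-aw)/\sigma\ge\beta\sqrt{2n\lambda}.$$
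The sum equals $\delta wn+W_n$, where $W_n$ is a standard Gaussian random walk. We use two estimates:
$$\mathbb E[\text{duration}]\le1+\frac{2\beta^2\lambda+1}{(\delta w)^2}, \tag{12}$$
$$\mathbb P\big(W_n\ge\beta\sqrt{2n\lambda}\text{ for some }1\le n\le T\big)\le C_\beta(\log T)^{1-\beta}. \tag{13}$$

For (12), let $G$ be standard normal. The duration exceeds $n\ge1$ with probability at most $\mathbb P(\delta w\sqrt n<\beta\sqrt{2\lambda}+G)$. Sum over $n$. For (13), the Gaussian maximal inequality bounds the probability on each block $\beta^k\le n<\beta^{k+1}$ by $e^{-\beta\lambda}$. There are $O(\log T)$ blocks.

**The policy.** Fix $\varepsilon>0$. Define $w_1>0$ by $Taw_1^2=\sigma B/\sqrt2$. Let $w_2=\lambda w_1$ and $g=T^{-1/4}$.

1. Run $\mathrm{Watch}(w_1,1+\varepsilon)$. Call its duration $\tau_1$.
2. If it raised an alarm, run $\mathrm{Watch}(w_2,5)$, call its duration $\tau_2$, and set $N=\tau_2$. Otherwise set $\tau_2=0$ and $N=t_0/\lambda$.
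3. Run Algorithm 1 from the current discount $u_0$, with $\Delta_0=\min\{1,g^{-1}N^{-1/2}\}$ and $n_j=(g\Delta_j)^{-2}$.

In Step 3 we have $h_j=g$, so $S=(m+1)g$ and always $m\le C\log T$.

Apply (13) with $\beta=4$. Outside an event of probability $O(\log^{-3}T)$, a second watch lasts at least $\min\{t_0,(\delta w_2)^{-2}\}$ rounds. Outside that event, whether or not there is a second watch, $\Delta_0\le C\lambda^2\max\{g,z\}$ and hence $m\le C\log\lambda$. Therefore
$$T\,\mathbb ES^2=O(\sqrt T\log^2\lambda)=o(B).$$

By Proposition 1, every overshoot is at most $(u_0-z/2)_++X''$, where $T\,\mathbb E(X'')^2=o(B)$. Moreover, $z^2n_m\le z^2N+16\sqrt T$ and $N\le\tau_2+\tau_1/\lambda$. So the total cost of undershooting is at most
$$(1+o(1))L_\theta\,\mathbb E\tau_1+Cz^2\,\mathbb E\tau_2+o(B). \tag{14}$$

**Case $z\ge2w_2$.** Overshooting costs $o(B)$. By (12), $z^2\mathbb E\tau_2=O(B/\lambda^2)$ and
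$$L_\theta\mathbb E\tau_1\le\big((1+\varepsilon)^2+o(1)\big)\frac{\sigma^2\lambda}{2aw_1^2}=\big((1+\varepsilon)^2+o(1)\big)\frac{\sigma B}{\sqrt2}.$$

**Case $z<2w_2$.** Here $z^2t_0=O(B/\lambda)$, so (14) is $o(B)$. Also $\delta w_1\sqrt{t_0}=O(1)$. By (13) with $\beta=1+\varepsilon/2$, the first watch raises an alarm with probability $O((\log T)^{-\varepsilon/2})=o(\lambda^{-2})$. Thus $\mathbb Eu_0^2=(1+o(1))w_1^2$. Since $\theta=a+o(1)$, overshooting costs at most
$$T\theta\,\mathbb E(u_0+X'')^2=(1+o(1))\,\sigma B/\sqrt2 .$$

Letting $\varepsilon\to0$ proves the upper bound. □

### 6.2. Lower Bound

The seller must detect a positive drift at any of roughly $\log T$ scales. We first show that a random scale is undetectable before the KL divergence reaches about $\lambda$.

Fix $\varepsilon\in(0,1)$, and let $K=\lfloor\log T/(10\log\lambda)\rfloor$. For $1\le j\le K$, put
$$\delta_j=\lambda^{-j},\qquad r_j=2(1-\varepsilon)\lambda/\delta_j^2,\qquad E_j=\exp\big(\delta_jZ_{r_j}-\delta_j^2r_j/2\big).$$
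Then $T^{-1/10}\le\delta_j\le1/\lambda$, so $\theta_j=a+\sigma\delta_j$ lies in $[a,a']$ for large $T$. Let $\mathbb E_0$ denote expectation under $\theta=a$, where $Z$ has no drift. The variable $E_j$ is the likelihood ratio of $\theta_j$ against $a$ on $[0,r_j]$.

**Lemma 5.** $\mathbb E_0\big|K^{-1}\sum_jE_j-1\big|\to0$.

*Proof.* Put $r_0=0$. Let $E_j'$ be the same likelihood ratio, computed only from the increment of $Z$ on $[r_{j-1},r_j]$. The $E_j'$ are independent with mean one. Since $\delta_j^2r_{j-1}\le2/\lambda$,
$$\mathbb E_0|E_j-E_j'|\le(e^{2/\lambda}-1)^{1/2}\to0 .$$
Let $y=e^{(1-\varepsilon/2)\lambda}$, so that $y=o(K)$. Under the measure with density $E_j'$, the variable $\log E_j'$ is normal with mean at most $(1-\varepsilon)\lambda$ and variance at most $2\lambda$. Chebyshev's inequality gives $\mathbb E_0[E_j'\mathbf 1\{E_j'>y\}]\le8/(\varepsilon^2\lambda)\to0$. The average of the truncated variables $E_j'\mathbf 1\{E_j'\le y\}$ therefore has mean $1-o(1)$, and its variance is at most $y/K\to0$. □

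The ideal model is exact for $\mathcal F_{\rm lin}$, so Lemma 1(a) embeds any policy in $Z$. Let $H=\sqrt{B/T}$, $T'=\lceil\varepsilon T\rceil$ and $U=u_{T'}/H$. By monotonicity, the regret under $\theta=a$ is at least
$$(1-\varepsilon)B\cdot a\,\mathbb E_0U^2. \tag{15}$$

Fix a large constant $M$. Let $N_j$ count the rounds $t\le T'$ that have $u_t\le MH$ and whose segment of $Z$ starts by time $r_j$. This count depends only on the seed and on $Z$ up to time $r_j$. Its mean under $\theta_j$ is therefore $\mathbb E_0[E_jN_j]$. Since $H=o(\delta_j)$, each counted round loses at least $(1-o(1))\sigma^2\delta_j^2/(4a)$ under $\theta_j$, uniformly in $j$.

On the event $U\le M$, each of the first $T'$ rounds advances the clock by at most $(UH)^2$. So $N_j\ge\min\{T',r_j/(UH)^2\}$ on this event. Since $\delta_j^2T'/B\to\infty$ uniformly in $j$, for large $T$ we have
$$\delta_j^2N_j\ge2(1-\varepsilon)B\,\varphi(U),\qquad\varphi(U):=\min\{U^{-2},M^2\}\,\mathbf 1\{U\le M\}.$$
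The function $\varphi$ is bounded. By Lemma 5, the average regret over $\theta_1,\dots,\theta_K$ is at least
$$(1-\varepsilon)B\cdot\frac{\sigma^2}{2a}\,\mathbb E_0\varphi(U)-o(B). \tag{16}$$

For large $M$, every $U\ge0$ satisfies
$$aU^2+\frac{\sigma^2}{2a}\varphi(U)\ge\sqrt2\,\sigma.$$
On $[1/M,M]$ this is the AM–GM inequality. Outside that interval, one of the two terms alone suffices.

Averaging (15) and (16), the worst-case regret is at least $(1-\varepsilon)\sigma B/\sqrt2-o(B)$, uniformly over policies. Letting $\varepsilon\to0$ completes the proof of Theorem 4. □

## References

Baldursson FM, Karatzas I (1997) Irreversible investment and industry equilibrium. *Finance and Stochastics* 1.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Bu J, Simchi-Levi D, Xu Y (2022) Online pricing with offline data: Phase transition and inverse square law. *Management Science* 68. arXiv:1910.08693.

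Chen N (2021) Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6).

Dümbgen L, Spokoiny VG (2001) Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29(1).

Farrell RH (1964) Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35(1).

Jia S, Li AA, Ravi R (JLR) Markdown pricing under unknown parametric demand models. Manuscript.

Jia S, Li AA, Ravi R (2021) Markdown pricing under unknown demand. SSRN 3861379.

Jia S, Li AA, Ravi R (2022) Dynamic pricing with monotonicity constraint under unknown parametric demand model. *Advances in Neural Information Processing Systems* 35.

Jia S, Li AA, Ravi R (2023) Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.

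Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5).

Kuang X, Wager S (2024) Weak signal asymptotics for sequentially randomized experiments. *Management Science* 70.

Riedel F, Su X (2011) On irreversible investment. *Finance and Stochastics* 15.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5).

Salem J, Gupta S, Kamble V (2021) Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.

Wald A (1947) *Sequential Analysis* (Wiley).
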